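\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{How much can covariate-dependent allocation gain\\ in trials for personalized treatment rules?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study trials with $K$ arms and $p$ covariates whose purpose is to estimate a personalized treatment rule, the mean outcome being linear in each arm. Azriel, Rinott and Posch showed that fixed allocation probabilities are asymptotically optimal for two treatments, and gave examples with three treatments in which they are not. We determine how large the loss can be. Asymptotically, the best fixed allocation needs at most $\min\{K-1,p+1\}$ times as many subjects as the best covariate-dependent allocation, and this factor is sharp. For equal variances the sharp factor is $\min\{K/2,p+1\}$, except when $K=2p+1$, where it is smaller by $(3-2\sqrt2)/4$. For a given covariate distribution we bound the factor in terms of a quantization error, and the bound is exact for one covariate with full support. In contrast, if the covariates are log-concave and each treatment is best for at least a fraction $\eta$ of the population, then the largest possible relative saving is of order $\min\{1,\log^2(1/\eta)/p\}$.
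\end{abstract}

\section{Introduction}

We consider a clinical trial that compares several treatments in order to learn which one to give to a future patient with given covariates. The subjects are a random sample of the population, so the only choice left to the designer is how to allocate them. The usual choice is a \emph{fixed} design, in which all subjects have the same allocation probabilities. Letting the probabilities depend on the covariates may reduce the regret of the estimated rule. However, the trial is then harder to run and its conclusions rest more heavily on the model. It is therefore useful to know how much can be gained, and in which problems.

Our setting is that of \citet{ARP}, who assume a linear regression in each arm. They prove that for two treatments nothing is gained asymptotically, whatever the number of covariates. For three treatments and one covariate they compute designs that improve on all fixed ones. In their tables the regret of the best fixed design exceeds the optimized regret by factors of up to about $1.3$. They do not ask how large this factor can be, or how it depends on the numbers of treatments and covariates, and we have not found these questions elsewhere.

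In related work, \citet{MP} give an equivalence theorem for covariate-dependent allocations, and \citet{Higbee} derives asymptotically optimal experiments for policy choice from a quadratic approximation of the regret. These papers characterize an optimal design, whereas we bound its advantage. For linear contextual bandits with general features, \citet{Zanette} give examples in which uniform exploration is inefficient. Our benchmark is the best fixed design for the problem at hand, which may be far from uniform. Closest in spirit are \citet{SEK} and \citet{BKL}, who study the gain in rates of regret from \emph{selecting} the subjects. Here the subjects cannot be selected.

Let $G$ be the ratio of the asymptotic regrets of the best fixed design and the best design. For $K$ treatments and $p$ covariates we show that the supremum of $G$ is $\min\{K-1,p+1\}$. The case $K=2$ is the theorem of \citet{ARP}. The case $p=1$ says that with one covariate no allocation saves more than half of the subjects, however many treatments there are. We also find the supremum under equal variances, for all $K$ and $p$.

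For a given covariate distribution, $G$ is bounded in terms of how well the distribution can be approximated by $K-1$ lines. For many normal covariates and many treatments the supremum of $G$ is about $p(1-K^{-2/p})$. In high dimension such gains require a treatment that is best for very few patients. If the covariates are log-concave and no treatment is rarely best, we show that $G=1+O(1/p)$. Thus the conclusion for two treatments becomes approximately true again when there are many covariates.

Section \ref{sec:problem} defines the problem, and Section \ref{sec:regret} gives a formula for the asymptotic regret. Section \ref{sec:all} treats arbitrary covariate distributions, Section \ref{sec:given} a given distribution, and Section \ref{sec:many} many log-concave covariates. Section \ref{sec:disc} discusses limitations. The proofs are in the Appendix.

\section{Problem Statement}\label{sec:problem}

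There are $K\ge2$ treatments, and a subject has covariates $X\in\R^p$, $p\ge1$, with density $f$. Under treatment $k$ the response is $g_k(X)+\varepsilon$, where $g_k(x)=\alpha_k+\beta_k^\top x$. Given $X$ and the treatment, $\varepsilon$ has mean zero, variance $\sigma_k^2>0$ and a bounded fourth moment. By a \emph{model} we mean a choice of $f$, the $g_k$ and the $\sigma_k$ that satisfies the following conditions.
\begin{itemize}
\item[(A1)] $f$ is positive and continuous on an open convex set $D$, vanishes outside $D$, and satisfies $f(x)\le C_fe^{-c_f|x|}$ for some $C_f,c_f>0$.
\item[(A2)] Each $k$ is the unique maximizer of $g_k(x)$ for some $x\in D$.
\end{itemize}

A \emph{design} is a vector $\pi=(\pi_1,\dots,\pi_K)$ of nonnegative measurable functions with sum one and $E\pi_k(X)>0$. Each of $n$ independent subjects enters arm $k$ with probability $\pi_k(X)$. A fixed design is a constant vector, denoted by $\nu$. Let $\widehat g_k$ be the least squares fit in arm $k$, defined arbitrarily if it is not unique, and let $\widehat\delta(x)=\arg\max_k\widehat g_k(x)$. The regret is
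\[
R_n(\pi)=E\big[\max_k g_k(X)-g_{\widehat\delta(X)}(X)\big],
\]
where $X$ belongs to a new patient. We shall see that $L(\pi):=\lim_{n\to\infty}nR_n(\pi)$ exists. The \emph{gain} from covariate-dependent allocation is
\[
G:=\frac{\min_\nu L(\nu)}{\inf_\pi L(\pi)} .
\]
Since the regret is of order $1/n$, $G$ is also the limiting ratio of the sample sizes needed for the same regret, and $1-1/G$ is the fraction of subjects saved.

An invertible affine change of the covariates does not affect the problem. Unless stated otherwise, we therefore take $X$ to be standardized, with mean zero and covariance $I$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\succeq$ for the positive semi-definite order.

\section{The asymptotic regret}\label{sec:regret}

Put $h(x)=(1,x^\top)^\top$ and $M_k=E[\pi_k(X)h(X)h(X)^\top]$. These matrices are positive definite, and $\sum_kM_k=I$. Let $F_{k\ell}$ be the set of $x\in D$ at which both $k$ and $\ell$ are best. It lies in the hyperplane $H_{k\ell}=\{g_k=g_\ell\}$. Define
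\[
B_{k\ell}=\frac1{2|\beta_k-\beta_\ell|}\int_{F_{k\ell}}h(y)h(y)^\top f(y)\,dy,\qquad B_k=\sum_{\ell\ne k}B_{k\ell}.
\]
Integrals over subsets of hyperplanes are with respect to surface measure, which is counting measure if $p=1$. The following formula is a routine extension of Theorems 4.5 and 5.2 of \citet{ARP}, which cover $K=2$ and $p=1$, respectively. It does not require standardization.

\begin{proposition}\label{prop:limit}
For every model and design,
\begin{equation}\label{eq:L}
L(\pi)=\sum_{k<\ell}\tr\big\{B_{k\ell}(\sigma_k^2M_k^{-1}+\sigma_\ell^2M_\ell^{-1})\big\}=\sum_k\sigma_k^2\tr(B_kM_k^{-1}).
\end{equation}
\end{proposition}

For a fixed design $M_k=\nu_kI$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:fixed}
\min_\nu L(\nu)=\Big(\sum_k\sigma_k\sqrt{\tr B_k}\Big)^2,\qquad\text{attained at }\ \nu_k\propto\sigma_k\sqrt{\tr B_k}.
\end{equation}
With three or more treatments this design can always be improved.

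\begin{proposition}\label{prop:strict}
In every model with $K\ge3$ we have $G>1$.
\end{proposition}

\section{The case of an arbitrary covariate distribution}\label{sec:all}

\subsection{Unrestricted variances}

For $m\ge1$ define
\begin{equation}\label{eq:S}
S_m(f):=\sup_{|u_1|=\dots=|u_m|=1}E\max_{j\le m}\{u_j^\top h(X)\}^2=\sup\sum_{j=1}^m\|M_j\|,
\end{equation}
where the last supremum is over designs with $m$ arms. The two expressions agree because both equal the supremum of $E\sum_j\pi_j(X)\{u_j^\top h(X)\}^2$ over designs and unit vectors. Note that $p+1-S_m(f)$ is a quantization error: it is the least mean squared distance from $h(X)$ to a union of $m$ lines through the origin. Clearly $S_m(f)\le\min\{m,p+1\}$.

\begin{theorem}\label{thm:main}
In every model, $G\le S_{K-1}(f)$. For all $K\ge2$ and $p\ge1$, the supremum of $G$ over all models is
\[
\min\{K-1,\;p+1\}.
\]
\end{theorem}

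The upper bound comes from a comparison that does not involve the regression coefficients. Given a design $\pi$, call positive numbers $w_1,\dots,w_K$ \emph{dominating} if
\begin{equation}\label{eq:dom}
\sigma_k^2M_k^{-1}+\sigma_\ell^2M_\ell^{-1}\succeq\Big(\frac{\sigma_k^2}{w_k}+\frac{\sigma_\ell^2}{w_\ell}\Big)I\qquad\text{for all }k\ne\ell .
\end{equation}
By \eqref{eq:L}, the fixed design $\nu_k=w_k/\sum_\ell w_\ell$ then satisfies
\begin{equation}\label{eq:compare}
L(\nu)\le\Big(\sum_kw_k\Big)L(\pi).
\end{equation}
The numbers $w_k=\|M_k\|$ are dominating, which gives $G\le S_K(f)$. The same sum of norms is used in quantum information to compare a measurement with an uninformative one \citep{SL}. Since only differences between arms matter here, one arm can be removed from the count.

\begin{lemma}\label{lem:merge}
For every design there are dominating numbers $w_1,\dots,w_K$ and two arms $i\ne j$ such that
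\[
\sum_kw_k\le\|M_i+M_j\|+\sum_{k\ne i,j}\|M_k\|\le S_{K-1}(f).
\]
\end{lemma}

There is also a choice that works for all designs at once. For a unit vector $u$ we have $u^\top M_k^{-1}u\ge1/u^\top M_ku$ and $u^\top(M_k+M_\ell)u\le1$. Hence, as in Lemma 4.2 of \citet{ARP},
\begin{equation}\label{eq:pair}
\sigma_k^2M_k^{-1}+\sigma_\ell^2M_\ell^{-1}\succeq(\sigma_k+\sigma_\ell)^2I .
\end{equation}
If the arms are numbered so that $\sigma_1\le\dots\le\sigma_K$, it follows that
\begin{equation}\label{eq:universal}
w_k=\frac{\sigma_k^2}{\sigma_k^2+\sigma_1\sigma_2}
\end{equation}
are dominating. Here $w_1+w_2=1$, so the sum is at most $K-1$. The resulting fixed design depends only on the variances, and for $K=2$ it is the Neyman allocation.

\subsection{Equal variances}

For equal variances the numbers \eqref{eq:universal} are all $1/2$, so $G\le\min\{K/2,p+1\}$. For each $p$ this bound is sharp for every $K$ but one.

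\begin{theorem}\label{thm:equal}
The supremum of $G$ over all models with $\sigma_1=\dots=\sigma_K$ is
\[
\begin{cases}
\min\{K/2,\;p+1\}&\text{if }K\ne2p+1,\\[2pt]
K/2-(3-2\sqrt2)/4&\text{if }K=2p+1 .
\end{cases}
\]
\end{theorem}

Three treatments and one covariate is an exceptional case. The supremum is then $(3+2\sqrt2)/4\approx1.457$, so at most $31.4\%$ of the subjects can be saved.

\section{The case of a given covariate distribution}\label{sec:given}

\subsection{One covariate and normal covariates}

In practice $f$ is known much better than the other parameters. Let $G_K(f)$ be the supremum of $G$ over all regression coefficients and variances, for given $K$ and $f$. The next result shows that $S_{K-1}(f)$ captures the dependence on $f$ in several basic cases.

\begin{theorem}\label{thm:given}
\begin{itemize}
\item[(a)] If $p=1$ and $D=\R$, then $G_K(f)=S_{K-1}(f)$ for every $K$.
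\item[(b)] If $f$ is uniform on an interval, then $G_3(f)=S_2(f)=1+\sqrt3/2$.
\item[(c)] If $f$ is normal, then $S_{K-1}(f)-1\le G_K(f)\le S_{K-1}(f)$, and
\[
\frac{G_K(f)}{p\,(1-K^{-2/p})}\to1\qquad\text{as }\min\{K,p\}\to\infty .
\]
\end{itemize}
\end{theorem}

The term $K^{-2/p}$ is Shannon's distortion--rate function of a normal source at rate $(\log K)/p$. The estimate of $S_m(f)$ behind it is a standard random coding argument; see \citet{DLR} for quantization by lines and subspaces. When $\log K$ is small relative to $p$, the largest gain is about $2\log K$.

\subsection{Numerical examples}\label{sec:example}

Let $X$ be uniform on $(-\sqrt3,\sqrt3)$, and take $g_1=-x-1$, $g_2=0$, $g_3=x-1$ and $\sigma_1=\sigma_3=1$. Allocate to arm 2 with a constant probability, and otherwise to arm 1 if $x<0$ and to arm 3 if $x>0$. The matrix $E[\ind\{\pm X>0\}hh^\top]$ has eigenvector $h(\pm1)$ with eigenvalue $\lambda=(2+\sqrt3)/4$. Optimizing the constant probability in \eqref{eq:L} gives
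\begin{equation}\label{eq:example}
G\ge\Big(\frac{\sqrt2+\sigma_2}{\lambda^{-1/2}+\sigma_2}\Big)^2 .
\end{equation}
For $\sigma_2=1$ this is $1.407$, already close to the bound $1.457$ of Theorem \ref{thm:equal}. As $\sigma_2\to0$ it tends to $1+\sqrt3/2\approx1.866$.

In the dietary trial analyzed by \citet{ARP}, the standard deviations are $190$, $150$ and $130$. Then \eqref{eq:universal} gives allocation probabilities of about $0.394$, $0.325$ and $0.282$. This design is within a factor $1.65$ of optimal for any regression coefficients and any number and distribution of covariates. For the particular parameters that they fitted, their Table 2 corresponds to $G\approx1.17$.

\section{Many covariates}\label{sec:many}

The suprema in Section \ref{sec:all} do not decrease with $p$. This changes if $f$ is log-concave and no treatment is rarely best. Log-concave densities include normal densities and uniform densities on convex bodies, and they satisfy (A1) after a change on a null set.

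Let $C_P$ be the Poincar\'e constant of the standardized $X$, that is, the least number such that $\Var\psi(X)\le C_PE|\nabla\psi(X)|^2$ for all locally Lipschitz $\psi$.

\begin{theorem}\label{thm:many}
There are absolute constants $C,c,\eta_0>0$ with the following properties.
\begin{itemize}
\item[(a)] If $f$ is log-concave and each treatment is best with probability at least $\eta$, then for any $K$ and any variances,
\[
1-\frac1G\le C\,C_P\,\frac{\log^2(1/\eta)}{p}.
\]
\item[(b)] For every $p\ge2$ and $\eta\le\eta_0$ there is such a model, with $K=3$ and equal variances, in which
\[
1-\frac1G\ge c\min\Big\{1,\frac{\log^2(1/\eta)}{p}\Big\}.
\]
\end{itemize}
\end{theorem}

For standardized log-concave vectors, $C_P$ is bounded by an absolute constant. This is the Kannan--Lov\'asz--Simonovits conjecture, proved in recent preprints; see \citet{BiKL}, \citet{BK} and the work of Song and Zhang cited there. Thus (a) and (b) match in both $p$ and $\eta$. If one uses only the published bound $C_P=O(\log p)$ of \citet{Klartag}, they match up to a factor $\log p$.

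The reason for (a) is that every $B_k$ is close to a multiple of $I$, so that all arms need information in nearly the same directions. The difficulty is that $B_k$ is an integral over a set of probability zero, to which concentration inequalities do not apply directly. The following lemma transfers them to hyperplanes with no loss in the dimension.

\begin{lemma}\label{lem:section}
Let $f$ be log-concave and standardized, let $H$ be a hyperplane with probability at least $\eta$ on each side, and let $q:\R^p\to\R$ be convex. Then for every $s>0$,
\[
\int_H\ind\{|q(y)|>s\}f(y)\,dy\le66\sqrt{P(|q(X)|\ge s/2)/\eta}\,.
\]
\end{lemma}

\section{Discussion}\label{sec:disc}

We have found the largest possible gain from covariate-dependent allocation for all numbers of treatments and covariates. The gain is small if either number is small. For log-concave covariates it is also small if $p$ is large compared with $\log^2(1/\eta)$, and then the fixed design \eqref{eq:fixed} is nearly optimal.

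The numbers $w_k$ in Lemma \ref{lem:merge} and in the proof of Theorem \ref{thm:equal} do not depend on the regression coefficients. Therefore the upper bounds of Section \ref{sec:all} remain valid when $L$ is averaged over a prior on the coefficients, or maximized over a set of them.

All results concern the least squares rule under non-adaptive allocation, in the limit $n\to\infty$ for a fixed model. \citet{ARP} observed that this limit may be approached slowly. Moreover, our suprema are approached by extreme models, with clustered covariates, very unequal variances or remote boundaries, for which the required $n$ can be very large. We have not determined the largest gain at a given finite $n$, nor $G_K(f)$ for a general density with $p\ge2$.

\begin{thebibliography}{99}
\bibitem[Azriel et al.(2023)]{ARP} Azriel, D., Y. Rinott, and M. Posch (2023). Optimal designs for the development of personalized treatment rules. \emph{Scandinavian Journal of Statistics} 50. Numbering refers to arXiv:2102.07093.
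\bibitem[Balasubramanian and Kasiviswanathan(2026)]{BK} Balasubramanian, K. and S. Kasiviswanathan (2026). A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728.
\bibitem[Bizeul et al.(2026)]{BiKL} Bizeul, P., B. Klartag, and J. Lehec (2026). Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.
\bibitem[Brunskill et al.(2026)]{BKL} Brunskill, E., I. Karmarkar, and Z. Li (2026). Active learning for stochastic contextual linear bandits. arXiv:2605.24803.
\bibitem[Dai et al.(2008)]{DLR} Dai, W., Y. Liu, and B. Rider (2008). Quantization bounds on Grassmann manifolds and applications to MIMO communications. \emph{IEEE Transactions on Information Theory} 54, 1108--1123.
\bibitem[Higbee(2026)]{Higbee} Higbee, S. D. (2026). Experimental design for policy choice. arXiv:2609.10971.
\bibitem[Klartag(2023)]{Klartag} Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, Paper No.~4.
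\bibitem[Lov\'asz and Vempala(2007)]{LV} Lov\'asz, L. and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures and Algorithms} 30, 307--358.
\bibitem[Metelkina and Pronzato(2017)]{MP} Metelkina, A. and L. Pronzato (2017). Information-regret compromise in covariate-adaptive treatment allocation. \emph{Annals of Statistics} 45, 2046--2073.
\bibitem[Pr\'ekopa(1973)]{Prekopa} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum (Szeged)} 34, 335--343.
\bibitem[Shahverdikondori et al.(2026)]{SEK} Shahverdikondori, M., J. Etesami, and N. Kiyavash (2026). Active context selection improves simple regret in contextual bandits. arXiv:2605.20040.
\bibitem[Skrzypczyk and Linden(2019)]{SL} Skrzypczyk, P. and N. Linden (2019). Robustness of measurement, discrimination games, and accessible information. \emph{Physical Review Letters} 122, 140403.
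\bibitem[Zanette et al.(2021)]{Zanette} Zanette, A., K. Dong, J. Lee, and E. Brunskill (2021). Design of experiments for stochastic contextual linear bandits. arXiv:2107.09912.
\end{thebibliography}

\section{Appendix: Proofs}

We begin with some consequences of (A1) and (A2). The function $g_k-g_\ell$ takes both signs in $D$. Hence $\beta_k\ne\beta_\ell$, the hyperplane $H_{k\ell}$ meets $D$, and $H_{k\ell}\cap\partial D$ has surface measure zero. No third function $g_j$ equals $g_k$ on all of $H_{k\ell}$, since one of the three would then be a convex combination of the other two and could not be uniquely best. Therefore
\begin{equation}\label{eq:generic}
\text{at almost every }y\in H_{k\ell},\ f\text{ is continuous and }g_j(y)\ne g_k(y)\text{ for all }j\ne k,\ell .
\end{equation}
Let $\mu_k$ be the sum over $\ell\ne k$ of the measures $f(y)\,dy/(2|\beta_k-\beta_\ell|)$ on $F_{k\ell}$, so that $B_k=\int hh^\top d\mu_k$. Its total mass $b_k$ is positive, because the polyhedron on which $k$ is best has a facet that meets $D$.

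\subsubsection*{Proof of Proposition \ref{prop:limit}}

For $e=(e_1,\dots,e_K)$ with $e_k\in\R^{p+1}$, let $r(e)$ be the regret of the rule that maximizes $g_k+e_k^\top h$. We claim that
\begin{equation}\label{eq:quad}
r(e)=\sum_{k<\ell}(e_k-e_\ell)^\top B_{k\ell}(e_k-e_\ell)+o(|e|^2)\qquad\text{as }e\to0 .
\end{equation}
Let $t\downarrow0$ and $e'\to e$. Consider the contribution to $r(te')$ of the set $\Omega$ where $k$ is best and $\ell$ is chosen. Substitute
\begin{equation}\label{eq:subst}
x=y+ts\,\frac{\beta_k-\beta_\ell}{|\beta_k-\beta_\ell|^2},\qquad y\in H_{k\ell},\ s\in\R,
\end{equation}
so that $g_k(x)-g_\ell(x)=ts$. The contribution is
\[
\frac{t^2}{|\beta_k-\beta_\ell|}\int_{H_{k\ell}}\int_0^\infty s\,\ind\{x\in\Omega\}f(x)\,ds\,dy .
\]
On $\Omega$ we have $s\le(e'_\ell-e'_k)^\top h(x)$. For small $t$ this implies $s\le C(1+|y|)$ and $|x|\ge|y|/2-1$, so (A1) provides an integrable majorant. By \eqref{eq:generic}, the integrand converges almost everywhere to $s\,\ind\{y\in F_{k\ell},\ s<(e_\ell-e_k)^\top h(y)\}f(y)$. Integrating over $s$ and summing over ordered pairs $(k,\ell)$ proves \eqref{eq:quad}. Since $r$ is bounded, we also have $r(e)\le C|e|^2$ for all $e$.

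Now let $e_k$ be the error of the least squares coefficients in arm $k$. Put $\widehat M_k=n^{-1}\sum h(X_i)h(X_i)^\top$ and $Z_k=n^{-1/2}\sum h(X_i)\varepsilon_i$, with sums over that arm. By Markov's inequality for fourth moments, the event that $\widehat M_k\succeq M_k/2$ for all $k$ has probability $1-O(n^{-2})$, so its complement contributes $o(1)$ to $nR_n$. On this event $\sqrt n\,e_k=\widehat M_k^{-1}Z_k$. The $Z_k$ are uncorrelated, with covariances $\sigma_k^2M_k$ and bounded fourth moments. Hence the vectors $\sqrt n\,e_k$ converge in law to independent $N(0,\sigma_k^2M_k^{-1})$ vectors, and $nr(e)$ restricted to the event is uniformly integrable. Taking expectations in \eqref{eq:quad} gives \eqref{eq:L}. \qed

\subsubsection*{Proof of Proposition \ref{prop:strict}}

Suppose that a fixed design $\nu$ minimizes $L$ over all designs. For a bounded function $\psi$, replace $\nu_k,\nu_\ell$ by $\nu_k+t\psi,\nu_\ell-t\psi$. The derivative of \eqref{eq:L} at $t=0$ must vanish, that is,
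\[
E\big[\psi(X)\,h(X)^\top(\sigma_k^2B_k/\nu_k^2-\sigma_\ell^2B_\ell/\nu_\ell^2)h(X)\big]=0 .
\]
As $\psi$ is arbitrary, all the $B_k$ are proportional. In particular, the probability measures $\mu_k/b_k$ have a common mean $\bar x$. The set where $k$ is best is closed and convex, so it contains $\bar x$. Thus $g_1(\bar x)=\dots=g_K(\bar x)$. Each function $g_1-g_\ell$ is then nonnegative on the support of $\mu_1$ and has integral zero. Hence all the $g_\ell$ agree $\mu_1$-almost everywhere. For $K\ge3$ this contradicts \eqref{eq:generic}. \qed

\subsubsection*{Proof of Lemma \ref{lem:merge}}

For $s>0$ put $w_k=\min\{\|M_k\|,s\sigma_k\}$. The quantity
\[
\min_{k\ne\ell}\Big\{\lambda_{\min}(\sigma_k^2M_k^{-1}+\sigma_\ell^2M_\ell^{-1})-\frac{\sigma_k^2}{w_k}-\frac{\sigma_\ell^2}{w_\ell}\Big\}
\]
is continuous in $s$, negative for small $s$ and nonnegative for large $s$. Fix $s$ at which it is zero. Then the $w_k$ are dominating. Moreover, there are $i\ne j$ and a unit vector $u$ such that, with $a_k=1/u^\top M_k^{-1}u$,
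\begin{equation}\label{eq:tight}
\frac{\sigma_i^2}{a_i}+\frac{\sigma_j^2}{a_j}=\frac{\sigma_i^2}{w_i}+\frac{\sigma_j^2}{w_j}.
\end{equation}
We have $a_k\le u^\top M_ku\le\|M_k\|$, and $w_k$ minimizes $a+s^2\sigma_k^2/a$ over $0<a\le\|M_k\|$. Therefore $w_k+s^2\sigma_k^2/w_k\le a_k+s^2\sigma_k^2/a_k$. Adding this for $k=i,j$ and using \eqref{eq:tight},
\[
w_i+w_j\le a_i+a_j\le u^\top(M_i+M_j)u\le\|M_i+M_j\| .
\]
This proves the first inequality. The second follows from \eqref{eq:S} by merging arms $i$ and $j$. \qed

\subsubsection*{Clustered covariates}

The lower bounds in Theorems \ref{thm:main} and \ref{thm:equal} use the following lemma.

\begin{lemma}\label{lem:cluster}
Let $g_1,\dots,g_K$ satisfy (A2) with $D=\R^p$. Let $z_1,\dots,z_r$ be affinely independent points such that exactly two treatments, $k_i$ and $\ell_i$, are best at $z_i$. For any $c_1,\dots,c_r>0$ there is a sequence of densities, satisfying (A1) with $D=\R^p$, along which
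\begin{equation}\label{eq:cluster}
\liminf G\ge\frac{\Big\{\sum_k\sigma_k\big(\sum_{i:\,k\in\{k_i,\ell_i\}}c_i\big)^{1/2}\Big\}^2}{\sum_ic_i(\sigma_{k_i}+\sigma_{\ell_i})^2}.
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Let $d=p+1$. Points with a unique best treatment are dense, so we can add such points to obtain affinely independent $z_1,\dots,z_d$. The vectors $h_i=h(z_i)$ form a basis of $\R^d$. Let $f$ be the equal mixture of the $N(z_i,t^2s_i^2I)$ densities, which we do not standardize. Here $1/s_i=2\sqrt{2\pi}\,|\beta_{k_i}-\beta_{\ell_i}|c_i$ for $i\le r$, and $s_i=1$ otherwise. Near $z_i$, $i\le r$, the set $F_{k_i\ell_i}$ coincides with a hyperplane through $z_i$. In all other cases $F_{k\ell}$ is at a positive distance from $z_i$. Hence, as $t\to0$,
\[
tB_k\to\frac1d\sum_{i:\,k\in\{k_i,\ell_i\}}c_ih_ih_i^\top .
\]
If $\pi$ is positive and is constant near each $z_i$, then $M_k\to d^{-1}\sum_i\pi_k(z_i)h_ih_i^\top$, and so $h_i^\top M_k^{-1}h_i\to d/\pi_k(z_i)$. Thus
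\[
tL(\pi)\to\sum_{i\le r}c_i\Big\{\frac{\sigma_{k_i}^2}{\pi_{k_i}(z_i)}+\frac{\sigma_{\ell_i}^2}{\pi_{\ell_i}(z_i)}\Big\}.
\]
The infimum of the right side over such $\pi$ is the denominator in \eqref{eq:cluster}. Without standardization, \eqref{eq:fixed} holds with $\tr(B_kQ^{-1})$ in place of $\tr B_k$, where $Q=Ehh^\top$. Since $h_i^\top Q^{-1}h_i\to d$, the quantity $t\min_\nu L(\nu)$ tends to the numerator. \qed

\medskip
We mostly apply the lemma to the \emph{chain}
\[
g_1=0,\qquad g_{k+1}(x)=g_k(x)+x_1-k .
\]
Exactly the treatments $k$ and $k+1$ are best at $(k,k^2,\dots,k^p)$, and any $p+1$ or fewer of these points are affinely independent. Thus any collection of at most $p+1$ pairs $\{k,k+1\}$ can be used.

\subsubsection*{Proof of Theorem \ref{thm:main}}

The upper bound follows from Lemma \ref{lem:merge} and \eqref{eq:compare}. For the lower bound let $r=\min\{K-1,p+1\}$. Use the chain with the pairs $\{i,i+1\}$, $i\le r$, and take $\sigma_k=t^k$ and $c_i=t^{-2i}$. As $t\to0$, the numerator in \eqref{eq:cluster} tends to $r^2$ and the denominator to $r$. \qed

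\subsubsection*{Proof of Theorem \ref{thm:equal}}

We may take $\sigma_k=1$. Put $\kappa=(3+2\sqrt2)/4$, so that the value claimed for $K=2p+1$ is $p-1+\kappa$.

\emph{Lower bounds.} The chain with $r=\min\{\lfloor K/2\rfloor,p+1\}$ disjoint pairs and $c_i=1$ gives the value $r$ in \eqref{eq:cluster}. This suffices if $K$ is even or $K\ge2p+2$.

If $K=2p+1$, use the pairs $\{1,2\}$ and $\{2,3\}$ with weight $\kappa/2$, and the $p-1$ pairs $\{4,5\},\dots,\{2p,2p+1\}$ with weight one. Since $(2+\sqrt2)\sqrt{\kappa/2}=2\kappa$, the value is $p-1+\kappa$.

If $K$ is odd and $K\le2p-1$, use the chain for the first $K-1$ treatments and put $g_K(x)=x_2$. In the plane of the first two coordinates, the best pairs at $(0,0)$, $(3/2,1/2)$ and $(1,-1)$ are $\{1,K\}$, $\{2,K\}$ and $\{1,2\}$. Give these points weight $1/2$. For $2\le j\le(K-1)/2$, add the point with $x_1=2j-1$, $x_2=-1$, $x_{j+1}=1$ and all other coordinates zero, with weight one. Its best pair is $\{2j-1,2j\}$. The points are affinely independent and every treatment has total weight one, so the value is $K^2/(2K)=K/2$.

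\emph{Upper bound.} Only the case $K=2p+1$ remains. By \eqref{eq:compare}, it is enough to find, for each design, dominating numbers with sum at most $p-1+\kappa$. Let $t_{k\ell}=\lambda_{\min}(M_k^{-1}+M_\ell^{-1})$. By \eqref{eq:pair}, $t_{k\ell}\ge4$, and \eqref{eq:dom} reads $1/w_k+1/w_\ell\le t_{k\ell}$. Form a graph on the arms by joining $k$ and $\ell$ when $t_{k\ell}<5$. Call a vertex \emph{inner} if it has at least two neighbours.

We claim that if $k$ is inner, the second largest eigenvalue of $M_k$ exceeds $1/5$. Suppose not. Let $v$ be a leading unit eigenvector of $M_k$, and put $m_j=v^\top M_jv$ for all $j$. For a neighbour $i$ of $k$, choose a unit vector $u$ with $u^\top(M_i^{-1}+M_k^{-1})u<5$, and let $s=(u^\top v)^2$. Then
\[
u^\top M_i^{-1}u\ge s/m_i,\qquad u^\top M_k^{-1}u\ge s/m_k+5(1-s),
\]
which forces $1/m_i+1/m_k<5$. Adding this for two neighbours $i,j$ gives $1/m_i+1/m_j+2/m_k<10$. But $m_i+m_j+m_k\le1$, so the left side is at least $(2+\sqrt2)^2>10$. This proves the claim.

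If there are at least three inner vertices, take $w_k=\|M_k\|$. By the claim,
\[
\sum_kw_k\le\sum_k\tr M_k-3/5=p+2/5<p-1+\kappa .
\]
Otherwise consider a component with an odd number of vertices, which exists because $K$ is odd. If it is a single vertex, give it $w=1/3$ and give all other vertices $w=1/2$. These numbers are dominating, and their sum is $p+1/3$.

If the component is larger, it has one or two inner vertices, and each of its other vertices is a leaf attached to an inner vertex. With one inner vertex there are at least two leaves. With two there are at least three leaves, since a connected graph on three vertices has one or three inner vertices. In both cases two leaves $i,j$ have a common neighbour $k$. Put
\[
1/w_i=1/w_j=8-4\sqrt2,\qquad1/w_k=4\sqrt2-4,\qquad w_\ell=1/2\ \text{ otherwise}.
\]
The sum of two reciprocals is at most $4$ on every edge, and at most $16-8\sqrt2<5$ for every pair. So these numbers are dominating. Their sum is $\kappa+(K-3)/2=p-1+\kappa$. \qed

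\subsubsection*{Proof of Theorem \ref{thm:given}}

The bound $G_K(f)\le S_{K-1}(f)$ is in Theorem \ref{thm:main}. Let $m=K-1$, let $\rho$ be a design with $m$ arms and matrices $N_1,\dots,N_m$, and for unit vectors $u_j$ put $\lambda_j=1/u_j^\top N_j^{-1}u_j$. Suppose that along a sequence of models with density $f$,
\begin{equation}\label{eq:rankone}
\sigma_j^2B_j\to\lambda_j^2u_ju_j^\top\quad(j\le m),\qquad\sigma_K^2B_K\to0 .
\end{equation}
Then $\min_\nu L(\nu)\to(\sum_j\lambda_j)^2$, while $\pi=((1-\epsilon)\rho,\epsilon)$ has $L(\pi)\to\sum_j\lambda_j/(1-\epsilon)$. Hence \eqref{eq:rankone} implies $G_K(f)\ge\sum_j\lambda_j$.

(a) Up to sign, the vectors $h(\theta)/|h(\theta)|$, $\theta\in\R$, are dense in the unit circle. By \eqref{eq:S} we can therefore choose $\rho$ and $u_j=h(\theta_j)/|h(\theta_j)|$, with distinct $\theta_j$, so that $\sum_j\lambda_j$ is arbitrarily close to $S_m(f)$. Relabel so that $\theta_1<\dots<\theta_m$. Let $g_1=0$ and $g_{j+1}=g_j+\gamma_j(x-\theta_j)$, with $\gamma_j>0$ chosen so that $B_{j,j+1}=t^{-j}\lambda_j^2u_ju_j^\top$. With $\sigma_k^2=t^k$, \eqref{eq:rankone} holds as $t\to0$.

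(b) The lower bound follows from \eqref{eq:example}, so we must bound $S_2(f)$. Use $2\max\{a^2,b^2\}=a^2+b^2+|(a-b)(a+b)|$. For unit vectors, $u_1-u_2$ and $u_1+u_2$ are orthogonal and the product of their lengths is at most $2$. Hence $S_2(f)\le1+\sup E|\omega(X)|$, where $\omega=(u^\top h)(v^\top h)$ and $u,v$ are orthonormal. Up to its sign and the reflection $x\mapsto-x$,
\[
\omega(x)=\frac{(x-\theta)(1+\theta x)}{1+\theta^2}=ax+\sqrt{1-a^2}\,\frac{x^2-1}2,\qquad a=\frac{1-\theta^2}{1+\theta^2},\quad0\le\theta\le1 .
\]
If $\theta\ge1/\sqrt3$, then $a\le1/2$ and $E\omega^2=(1+4a^2)/5<3/4$. If $\theta<1/\sqrt3$, then on $(-\sqrt3,\sqrt3)$ the function $\omega$ is positive exactly for $x>\theta$. Since $E\omega=0$, with $y=\sqrt3-\theta$ we get
\[
E|\omega|=\frac1{\sqrt3}\int_0^yz\Big(1+\frac{\theta z}{1+\theta^2}\Big)dz\le\frac{y^2(\sqrt3+2\theta)}6\le\frac{\sqrt3}2 .
\]
The last step is the arithmetic--geometric mean inequality for $y$, $y$ and $\sqrt3+2\theta$.

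(c) By (a) we may assume $p\ge2$. Let $S_m^0$ be the supremum of $E\max_{j\le m}(v_j^\top X)^2$ over unit vectors in $\R^p$. If $a^2+b^2=1$, then $(a+bv^\top X)^2\le1+(v^\top X)^2$. Hence $S_m^0\le S_m(f)\le S_m^0+1$.

We show that $G_K(f)\ge S_m^0$. As in \eqref{eq:S}, $S_m^0$ is the supremum of the sum of the norms of the lower right $p\times p$ blocks of the $N_j$. It is enough to use designs with $\rho(-x)=\rho(x)$, for which the $N_j$ are block diagonal. Take $u_j=(0,v_j^\top)^\top$, where the $v_j$ are distinct unit vectors close to leading eigenvectors of these blocks. Then $\sum_j\lambda_j$ can be made arbitrarily close to $S_m^0$.

Let $g_j(x)=v_j^\top x-a$ for $j\le m$ and $g_K=0$, and let $a\to\infty$. The points $2av_j$ and $0$ show that (A2) holds. The set $F_{jK}$ consists of the points $av_j+z$ with $z\perp v_j$ and $v_i^\top z\le a(1-v_i^\top v_j)$ for $i\ne j$. These constraints disappear in the limit, so
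\[
\frac{2B_{jK}}{a^2\varphi(a)}\to u_ju_j^\top,
\]
where $\varphi$ is the standard normal density. For $i,j\le m$, every $x\in F_{ij}$ has $|v_i+v_j|\,|x|\ge2a$. Since $|v_i+v_j|<2$, we get $B_{ij}=o(\varphi(a))$. Thus \eqref{eq:rankone} holds with $\sigma_j^2=2\lambda_j^2/\{a^2\varphi(a)\}$ and $\sigma_K^2=1/\{a^3\varphi(a)\}$.

It remains to estimate $S_m^0$. Let $b=(p-1)/2$. The variable $(v_j^\top X)^2/|X|^2$ has the Beta$(1/2,b)$ law; write it as $1-e^{-W_j/b}$. Since $|X|$ is independent of $X/|X|$,
\[
E\max_j(v_j^\top X)^2=p\,E\big(1-e^{-\max_jW_j/b}\big).
\]
Beta$(1/2,b)$ is stochastically smaller than Beta$(1,b)$, so $P(W_j>w)\le e^{-w}$ and $E\max_jW_j\le1+\log m$. Jensen's inequality gives $S_m^0\le p(1-e^{-(1+\log m)/b})$.

Conversely, the density of $W_j$ is
\[
\frac{\Gamma(b+1/2)}{\sqrt\pi\,b\,\Gamma(b)}(1-e^{-w/b})^{-1/2}e^{-w}\ge c\,w^{-1/2}e^{-w},
\]
with an absolute $c>0$. If the $v_j$ are independent and uniform on the sphere, the $W_j$ are independent. For each $\epsilon>0$ we then have $P\{\max_jW_j>(1-\epsilon)\log m\}\to1$ as $m\to\infty$, uniformly in $p$. Hence $S_m^0\ge(1-o(1))\,p(1-e^{-(1-\epsilon)(\log m)/b})$.

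By concavity, multiplying $z>0$ by a factor $\gamma$ multiplies $1-e^{-z}$ by a factor between $1$ and $\gamma$. The two bounds therefore give $S_m^0\sim p(1-K^{-2/p})$. This tends to infinity, so the additive $1$ is negligible. \qed

\subsubsection*{Proof of Lemma \ref{lem:section}}

We use two known facts. Integrating a log-concave function over some of its variables gives a log-concave function \citep{Prekopa}. A log-concave density on $\R$ with variance one is bounded by one \citep[Lemma 5.5]{LV}.

Write $H=\{T=0\}$, where $T$ is affine with gradient of length one. Define
\[
\phi(t)=\int_{\{T=t\}}f(y)\,dy,\qquad\phi_s(t)=\int_{\{T=t\}}\ind\{q(y)\le s\}f(y)\,dy .
\]
Then $\phi\le1$ is the log-concave density of $T=T(X)$, $\phi(0)>0$, and $\phi_s(t)$ is jointly log-concave in $(s,t)$. Let $\epsilon=P(q(X)>s)$. If $\epsilon>1/4$, the lemma follows from $\phi(0)\le1$. So assume $\epsilon\le1/4$.

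\emph{Upper tail.} We first show that $\phi(0)-\phi(t)\le|t|/\eta$. By symmetry let $t>0$, and suppose that $\gamma=\phi(t)/\phi(0)<1$. Log-concavity gives $\phi(z+t)\le\gamma\phi(z)$ for $z\ge0$, so $P(T>t)\le\gamma P(T>0)$. Hence $(1-\gamma)\eta\le P(0<T\le t)\le t$, as required.

The function $\phi-\phi_s$ is nonnegative with integral $\epsilon$. For any $\delta>0$ there are therefore $t_-\in(-\delta,0)$ and $t_+\in(0,\delta)$ at which it is at most $\epsilon/\delta$. By log-concavity,
\[
\phi_s(0)\ge\min\{\phi_s(t_-),\phi_s(t_+)\}\ge\phi(0)-\delta/\eta-\epsilon/\delta .
\]
Optimizing over $\delta$ gives $\phi(0)-\phi_s(0)\le2\sqrt{\epsilon/\eta}$.

\emph{Lower tail.} Each of the events $|T|<1/8$, $|T-ET|>2$ and $q(X)>s$ has probability at most $1/4$. Hence there is $t_1$ with $|t_1|\ge1/8$ and $\phi_s(t_1)\ge1/16$. For $0\le\lambda\le1/4$, joint log-concavity gives
\[
\phi_{-s/2}(\lambda t_1)\ge\phi_{(2\lambda-1)s}(\lambda t_1)\ge\phi_{-s}(0)^{1-\lambda}\phi_s(t_1)^\lambda\ge\phi_{-s}(0)/2 .
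\]
The points $\lambda t_1$ fill an interval of length at least $1/32$, so $\phi_{-s}(0)\le64P(q(X)\le-s/2)$. Adding the two bounds proves the lemma. \qed

\subsubsection*{Proof of Theorem \ref{thm:many}}

(a) Note that $2\le K\le1/\eta$. Fix $k$, let $Z$ have the law $\mu_k/b_k$, and put $N=B_k/b_k=Eh(Z)h(Z)^\top$. Below, $C$ denotes absolute constants.

\emph{Step 1: a bound on the law of $Z$.} The function $\Psi(t)=P\{\max_{\ell\ne k}g_\ell(X)-g_k(X)\le t\}$ is log-concave by Pr\'ekopa's theorem. For $t>0$,
\[
\Psi(t)-\Psi(0)=\sum_{\ell\ne k}P(\ell\text{ is best},\ 0<g_\ell-g_k\le t).
\]
The substitution \eqref{eq:subst} and dominated convergence show that $\Psi'(0+)=2b_k$.

Fix $\ell\ne k$. The variable $\Delta=g_\ell(X)-g_k(X)$ has standard deviation $a=|\beta_k-\beta_\ell|$, and $P(\Delta\le0)\ge\eta$. Chebyshev's inequality gives first $E\Delta\le a/\sqrt\eta$, and then $P(\Delta>t)\le\eta/4$ for $t=3a/\sqrt\eta$. For this $t$ we have $\Psi(t)\ge\Psi(0)+3\eta/4$. Using the concavity of $\log\Psi$, and $\log(1+z)\ge z/2$ on $[0,1]$, we obtain
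\[
2b_k\ge\frac{\Psi(0)}t\log\Big(1+\frac{3\eta}{4\Psi(0)}\Big)\ge\frac{\eta^{3/2}}{8|\beta_k-\beta_\ell|}.
\]
So the law of $Z$ is at most $8\eta^{-3/2}$ times the sum of the measures $f(y)\,dy$ on the hyperplanes $H_{k\ell}$. Each of these has probability at least $\eta$ on both sides. Let $r=\log(528\eta^{-3})>2$, and write $\|\cdot\|_{2r}$ for the $L^{2r}$ norm under $f$. For convex $q$, Lemma \ref{lem:section} and Markov's inequality give
\[
P(|q(Z)|>s)\le528\eta^{-3}\big(2\|q\|_{2r}/s\big)^r=\big(2e\|q\|_{2r}/s\big)^r .
\]
Integrating over $s$,
\begin{equation}\label{eq:transfer}
E|q(Z)|\le4e\|q\|_{2r}.
\end{equation}

\emph{Step 2: quadratic forms.} Put $\Lambda=4r\sqrt{C_P}$. A standard consequence of the Poincar\'e inequality is
\begin{equation}\label{eq:moment}
\|\psi-E\psi\|_{2r}\le\Lambda\,\big\||\nabla\psi|\big\|_{2r}
\end{equation}
for locally Lipschitz $\psi\in L^{2r}$. Indeed, we may take $\psi$ to have median zero. Then $\chi=\operatorname{sign}(\psi)|\psi|^r$ has median zero, so
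$E\chi^2\le2\Var\chi\le2C_Pr^2E(|\psi|^{2r-2}|\nabla\psi|^2)$.
H\"older's inequality and $\|\psi-E\psi\|_{2r}\le2\|\psi\|_{2r}$ give \eqref{eq:moment}.

Let $0\preceq A\preceq I$ and $q=h^\top Ah-\tr A$. This function is convex, $Eq(X)=0$ and $|\nabla q|\le2|Ah|$. The function $|Ah|$ is $1$-Lipschitz, with mean at most $\|A\|_F$. Two applications of \eqref{eq:moment} give $\|q\|_{2r}\le2\Lambda(\|A\|_F+\Lambda)$. By \eqref{eq:transfer},
\begin{equation}\label{eq:trace}
|\tr\{A(N-I)\}|=|Eq(Z)|\le8e\Lambda(\|A\|_F+\Lambda).
\end{equation}
Let $\lambda_j$ be the eigenvalues of $N$. Let $A_+$ and $A_-$ have the same eigenvectors as $N$, with eigenvalues $\min\{(\lambda_j-1)_+,1\}$ and $(1-\lambda_j)_+$, respectively. The numbers $s_\pm=|\tr\{A_\pm(N-I)\}|$ satisfy $\|A_\pm\|_F^2\le s_\pm$. So \eqref{eq:trace} gives $s_\pm\le8e\Lambda(\sqrt{s_\pm}+\Lambda)$, and hence $s_\pm\le C\Lambda^2$. Since $(\sqrt\lambda-1)^2\le\min\{|\lambda-1|,|\lambda-1|^2\}$,
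\begin{equation}\label{eq:root}
\|N^{1/2}-I\|_F^2\le s_++s_-\le\tau:=C\,C_P\log^2(1/\eta).
\end{equation}

\emph{Step 3: comparison with a fixed design.} Let $d=p+1$. The squared Frobenius distance from $I$ to the line spanned by $N^{1/2}$ is $d-(\tr N^{1/2})^2/\tr N$, and by \eqref{eq:root} it is at most $\tau$. Thus $(\tr B_k^{1/2})^2\ge(d-\tau)\tr B_k$ for every $k$. Given a design $\pi$, the numbers $\nu_k=\tr M_k/d$ sum to one. By the Cauchy--Schwarz inequality,
\[
\tr(B_kM_k^{-1})\ge\frac{(\tr B_k^{1/2})^2}{\tr M_k}\ge\Big(1-\frac\tau d\Big)\frac{\tr B_k}{\nu_k}.
\]
Hence $L(\pi)\ge(1-\tau/d)L(\nu)$, which proves (a).

(b) Let the coordinates of $X$ be independent with density $2^{-1/2}e^{-\sqrt2|x|}$. Take $g_1=x_1-a$, $g_2=x_2-a$, $g_3=0$ and unit variances, where $e^{-\sqrt2a}=4\eta$ and $\eta<1/4$. Each treatment is best with probability at least $\eta$. As $a\to\infty$, the integrals of $f$ over $F_{13}$ and $F_{12}$ have orders $e^{-\sqrt2a}$ and $e^{-2\sqrt2a}$, and the integral of $x_1^2f=x_2^2f$ over $F_{12}$ is $O(a^2e^{-2\sqrt2a})$. Therefore the diagonal of $B_1/b_1$ is
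\[
\big(1,\ a^2+o(1),\ 1+o(1),\ 1,\dots,1\big),
\]
with error terms that do not depend on $p$. The same holds for $B_2$ with $x_1$ and $x_2$ interchanged.

Let $\nu$ be the best fixed design. By \eqref{eq:fixed}, arm $k$ contributes the fraction $\nu_k$ of $L(\nu)$. Also $\nu_1=\nu_2>1/4$, because $\tr B_3\le2\tr B_1$. Keep $\pi_3=\nu_3$, and allocate the other subjects to arm 1 if $|x_1|>|x_2|$ and to arm 2 otherwise. Then $M_1=\nu_1\operatorname{diag}(1,7/4,1/4,1,\dots,1)$, and symmetrically for $M_2$. By \eqref{eq:L},
\[
1-\frac1G\ge2\nu_1\,\frac{3a^2/7-3+o(1)}{p+a^2+o(1)}\ge\frac{a^2}{5(p+a^2)}
\]
whenever $a$ exceeds an absolute constant. Since $a=\log(1/(4\eta))/\sqrt2$, this proves (b). \qed

\end{document}
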